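\documentclass[a4paper]{article}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\tikzstyle{arg}=[draw,circle,fill=gray!15,inner sep=1pt,minimum size=.9cm]

\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cfc}{\mathit{cf}\!_c}
\newcommand{\nac}{\mathit{na}_c}
\newcommand{\cnaive}{\textit{cl-naive}}
\newcommand{\coNP}{\mathsf{coNP}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newtheorem{reduction}{Reduction}

\title{Concurrent well-formed CAFs:\\Naive Semantics and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim-augmented argumentation framework (CAF) is concurrent for naive semantics if maximizing over arguments and maximizing over claims give the same outcome.
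We ask how large a concurrent well-formed CAF with $m$ claims can be.
If no argument is redundant, the largest possible number of arguments for one claim is exactly $\max_b\binom{m-1-b}{b}$.
The number of possible outcomes is $2^{\phi^{m+o(m)}}$, where $\phi$ is the golden ratio, and there are at most $1.999^m$ naive extensions.
As a consequence, concurrence of well-formed CAFs can be decided in time $O^*(1.999^m)$.
If no claim both attacks and is attacked, time $O^*(\phi^m)$ suffices, and this base is optimal under the Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In a \emph{claim-augmented argumentation framework (CAF)} \cite{DW20}, each argument of an \emph{abstract argumentation framework (AF)} \cite{Dung95} carries the claim it supports.
Naive semantics then has an \emph{inherited} variant, which maximizes conflict-free sets of arguments, and a \emph{claim-level} variant, which maximizes their claim-sets \cite{DRW20}.
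We call a CAF \emph{concurrent} if the two agree.
Recognizing such CAFs is $\coNP$-complete \cite{DGRW}.
Kiesel and Rapberger \cite{KR21} proved that this remains true for \emph{well-formed} CAFs, in which the claim of an argument determines what it attacks.
They concluded that well-formedness does not simplify the concurrence problem.

In this note, we ask how large the yes-instances of their problem can be in terms of the number $m$ of claims.
Well-formedness alone and concurrence alone both allow every incomparable collection of non-empty sets as the claim-level outcome.
Each of them thus permits $2^{m-o(m)}$ extensions, $2^{m-o(m)}$ indispensable arguments, and $2^{2^{m-o(m)}}$ outcomes.
We show that the two properties together lower the base in all three counts.
Let $\phi=(1+\sqrt5)/2$ and
\[
\beta(m)=\max_{0\le b\le (m-1)/2}\binom{m-1-b}{b}=\phi^{m-o(m)} .
\]
\begin{itemize}
\item In a concurrent well-formed CAF without redundant arguments, each claim has at most $\beta(m)$ arguments, and this is attained (Proposition~\ref{prop:args}).
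Concurrent well-formed CAFs over $m$ fixed claims have $2^{\phi^{m+o(m)}}$ different outcomes (Proposition~\ref{prop:outcomes}).
\item The largest number of naive extensions of a concurrent well-formed CAF lies between $\beta(m)$ and $1.999^m$.
For \emph{two-layered} CAFs, in which no claim both attacks and is attacked, it lies between $\beta(m)$ and $\phi^m$ (Propositions~\ref{prop:twocount} and~\ref{prop:count}).
\item Concurrence can be decided in time $O^*(1.999^m)$ for well-formed CAFs and in time $O^*(\phi^m)$ for two-layered ones.
Under the Strong Exponential Time Hypothesis (SETH), the base $\phi$ is optimal for the latter class, whereas skeptical acceptance in well-formed CAFs admits no base below $2$ (Propositions~\ref{prop:algo}--\ref{prop:skept}).
\end{itemize}

The closest earlier results are the following.
Parameterization by the number of claims is due to \cite{DW20}, whose algorithms for well-formed CAFs inspect all $2^m$ claim-sets.
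This approach also decides concurrence, and we know of no earlier algorithm with a smaller base.
The reduction in \cite{KR21} uses two claims per variable, so it cannot exclude any base above $\sqrt2$.
The expressiveness of claim-based semantics is studied in \cite{DRW20,DRW23}; we are not aware of earlier bounds of the above kind for concurrent CAFs.
If all arguments have different claims, the maximum number of naive extensions is $\Theta(3^{m/3})$ by the theorem of Moon and Moser \cite{MM65}.

\section{Preliminaries}

We recall the notions we need from \cite{Dung95,DW20,DRW20}. All frameworks are finite.

\paragraph{Abstract Argumentation.}
An AF is a directed graph $(A,R)$. Its nodes are \emph{arguments}, and $a$ \emph{attacks} $b$ if $(a,b)\in R$.
A set of arguments is \emph{conflict-free} if there is no attack within it.
The $\subseteq$-maximal conflict-free sets are the \emph{naive extensions}.

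\paragraph{Reasoning about claims.}
A CAF $\CF=(A,R,\cl)$ consists of an AF and a map $\cl$ from arguments to claims.
We write $C=\cl(A)$ and $m=|C|$.

\begin{definition}
Let $\cfc(\CF)$ and $\nac(\CF)$ consist of the sets $\cl(E)$ with $E$ conflict-free and naive, respectively.
Let $\cnaive(\CF)$ consist of the $\subseteq$-maximal members of $\cfc(\CF)$.
We call $\CF$ \emph{concurrent} if $\nac(\CF)=\cnaive(\CF)$, and this collection is then its \emph{outcome}.
\end{definition}

A collection of sets is \emph{incomparable} if no member strictly contains another. We use the following facts \cite{DRW20,DGRW}.

\begin{proposition}\label{prop:incomp}
Every CAF $\CF$ satisfies $\cnaive(\CF)\subseteq\nac(\CF)$, and $\CF$ is concurrent iff $\nac(\CF)$ is incomparable.
\end{proposition}

For an argument $a$, let $T(a)$ be the set of claims of its attackers.
A CAF is \emph{well-formed} if $(b,a)\in R$ whenever $\cl(b)\in T(a)$.
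We specify such a CAF by giving $\cl(a)$ and $T(a)$ for each $a$.
A claim $x$ \emph{attacks} $a$ if $x\in T(a)$, and a claim-set attacks $a$ if one of its members does.
For $S\subseteq C$ in a well-formed CAF, let
\[
E(S)=\{a\in A\mid \cl(a)\in S,\ T(a)\cap S=\emptyset\}.
\]
This set is conflict-free and contains every conflict-free set with claim-set $S$ (cf.\ \cite{DW20}).
Hence $S\in\cfc(\CF)$ iff $\cl(E(S))=S$.
Moreover, each $M\in\nac(\CF)$ stems from exactly one naive extension, namely $E(M)$.

An argument is \emph{redundant} if deleting it leaves $\cfc(\CF)$, or equivalently $\cnaive(\CF)$, unchanged.
A CAF without such arguments is \emph{irredundant}.

To see that neither well-formedness nor concurrence is restrictive on its own, let $\mathbb{S}\neq\emptyset$ be an incomparable collection of non-empty sets.
Take an argument $(c,M)$ with claim $c$ for all $c\in M\in\mathbb{S}$.
If $(c,M)$ is attacked by the claims outside $M$, the CAF is well-formed.
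If it is attacked by the arguments $(c',M')$ with $M'\ne M$, the CAF is concurrent.
Both CAFs are irredundant and satisfy $\cnaive(\CF)=\mathbb{S}$.
Collections of sets of size $\lfloor m/2\rfloor$ give the three counts with base $2$ in the introduction.

\paragraph{Counting and running times.}
The binomial coefficients in the definition of $\beta(m)$ sum to the $m$-th Fibonacci number, so $\phi^{m-2}/m\le\beta(m)\le\phi^{m-1}$.
Also, $\beta$ is non-decreasing.
For the binary entropy function $H$ we use the bounds $\binom mi\le 2^{H(i/m)m}$ and, for $p\le 1/2$, $\sum_{i\le pm}\binom mi\le2^{H(p)m}$.
We further need the theorem of Bollob\'as \cite{Bol65}.

\begin{proposition}\label{prop:bollobas}
Let $(B_i,T_i)$, $i\le N$, be pairs of finite sets such that $B_i\cap T_j=\emptyset$ iff $i=j$.
Then $\sum_{i\le N}\binom{|B_i|+|T_i|}{|B_i|}^{-1}\le1$.
\end{proposition}

The notation $O^*$ hides factors polynomial in the input size.
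SETH \cite{IP01} states that for each $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O^*((2-\varepsilon)^n)$.

\section{The Number of Arguments and Outcomes}

We begin with the class of CAFs that provides our extremal examples.

\begin{definition}
A well-formed CAF is \emph{two-layered} if $C$ can be split into $X$ and $Z$ such that every attack leads from an argument with claim in $X$ to one with claim in $Z$.
A set $Q\subseteq X$ is \emph{closed} if each $x\in X\setminus Q$ attacks an argument that $Q$ does not attack.
We write $Z(Q)$ for the set of claims in $Z$ having an argument not attacked by $Q$.
\end{definition}

\begin{lemma}\label{lem:two}
A two-layered CAF $\CF$ satisfies $\nac(\CF)=\{Q\cup Z(Q)\mid Q\text{ closed}\}$.
It is concurrent iff $Z(Q')\subsetneq Z(Q)$ for all closed sets $Q\subsetneq Q'$.
\end{lemma}
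\begin{proof}
A naive extension $E$ with $\cl(E)\cap X=Q$ consists of all arguments with claim in $Q$ and all arguments with claim in $Z$ that $Q$ does not attack.
A set of this form is conflict-free, and it is maximal iff $Q$ is closed.
Since $Q\subseteq Q'$ implies $Z(Q')\subseteq Z(Q)$, the second statement follows from Proposition~\ref{prop:incomp}.
\end{proof}

\begin{construction}\label{con}
Let $1\le h<g$, let $X$ be a set of $g$ claims, and let $\CY$ be a collection of $h$-element subsets of $X$.
The two-layered CAF $\CG(X,h,\CY)$ has one unattacked argument for each claim in $X$.
For each $Y\subseteq X$ with $|Y|<h$ or $Y\in\CY$, it has an argument $a_Y$ with
\[
\cl(a_Y)=z_{|Y|}\qquad\text{and}\qquad T(a_Y)=X\setminus Y,
\]
where $z_0,\dots,z_h$ are new claims.
We write $\CG(X,h)$ if $\CY$ contains all $h$-element subsets.
\end{construction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
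\small
\node[arg,label={above:$z_1$}] (a3) at (-2.5,2) {$a_{\{x_3\}}$};
\node[arg,label={above:$z_1$}] (a2) at (0,2) {$a_{\{x_2\}}$};
\node[arg,label={above:$z_1$}] (a1) at (2.5,2) {$a_{\{x_1\}}$};
\node[arg] (x1) at (-2.5,0) {$x_1$};
\node[arg] (x2) at (0,0) {$x_2$};
\node[arg] (x3) at (2.5,0) {$x_3$};
\node[arg,label={below:$z_0$}] (a0) at (0,-1.6) {$a_\emptyset$};
\path[->,thick]
(x1) edge (a3) edge (a2) edge (a0)
(x2) edge (a3) edge (a1) edge (a0)
(x3) edge (a2) edge (a1) edge (a0);
\end{tikzpicture}
\caption{The CAF $\CG(\{x_1,x_2,x_3\},1)$. It has five claims, and $z_1$ has $\beta(5)=3$ arguments.}\label{fig}
\end{figure}

The claim $z_j$ expresses that at most $j$ claims of $X$ are accepted.
Accepting one more claim of $X$ thus costs one of the claims $z_j$, which keeps the claim-sets incomparable.
For the CAF in Figure~\ref{fig}, the outcome consists of $\{z_0,z_1\}$, the three sets $\{x_i,z_1\}$, and $\{x_1,x_2,x_3\}$.

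\begin{lemma}\label{lem:con}
The CAF $\CG(X,h,\CY)$ is concurrent and irredundant.
Its closed sets are $X$ and the sets $Y$ for which $a_Y$ exists.
\end{lemma}
\begin{proof}
The set $X$ is closed, and $a_Y$ shows that $Y$ is closed.
Every other set attacks all arguments $a_Y$ and is therefore not closed.
For closed sets $Q\subsetneq Q'$ we have $z_{|Q|}\in Z(Q)\setminus Z(Q')$, so Lemma~\ref{lem:two} gives concurrence.
Finally, $Y\cup\{z_{|Y|}\}$ is a conflict-free claim-set only if $a_Y$ is present, and each claim in $X$ has a single argument.
\end{proof}

The construction spends one additional claim for every claim of $X$ that it counts.
The next lemma shows that this price has to be paid in every concurrent well-formed CAF, whatever its attack structure.

\begin{lemma}\label{lem:chain}
Let $\CF$ be concurrent and well-formed, let $M\in\nac(\CF)$, and let $S,B\subseteq M$ be disjoint.
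Assume that for each $b\in B$ there is an argument $a$ with $\cl(a)\in S$ and $T(a)\cap(S\cup B)=\{b\}$.
Then at least $|B|$ claims outside $M$ attack no argument in $D=\{e\in E(M)\mid \cl(e)\in S\}$.
\end{lemma}
\begin{proof}
Let $B=\{b_1,\dots,b_t\}$, with corresponding arguments $a_1,\dots,a_t$.
We construct naive extensions $E_i\supseteq D\cup\{a_1,\dots,a_i\}$, starting with $E_0=E(M)$.

Given $E_{i-1}$, remove the attackers of $a_i$ and add $a_i$.
As $T(a_i)\cap S=\emptyset$, no argument with claim in $S$ is removed, and $a_i$ does not attack itself.
Moreover, $D\subseteq E_{i-1}$ contains an argument with the same claim as $a_i$.
By well-formedness, $a_i$ therefore attacks nothing in $E_{i-1}$.
So the resulting set is conflict-free, and we extend it to a naive extension $E_i$.
The sets $M_i=\cl(E_i)$ satisfy
\begin{equation}\label{eq:chain}
M_{i-1}\setminus T(a_i)\subseteq M_i
\qquad\text{and}\qquad
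M_i\cap\bigl(T(a_1)\cup\dots\cup T(a_i)\bigr)=\emptyset .
\end{equation}

The claim $b_i\in M_0$ attacks $a_i$ but no $a_j$ with $j<i$. Hence $b_i\in M_{i-1}\setminus M_i$.
Since $\nac(\CF)$ is incomparable, there is also a claim $w_i\in M_i\setminus M_{i-1}$.
By the second part of \eqref{eq:chain}, $w_i$ attacks none of $a_1,\dots,a_i$.
If $w_i$ belonged to some $M_j$ with $j<i$, the first part would thus give $w_i\in M_{i-1}$.
So $w_i\notin M_0\cup\dots\cup M_{i-1}$.
It follows that $w_1,\dots,w_t$ are distinct and lie outside $M$.
Finally, $w_i$ attacks nothing in $D$, because $w_i\in\cl(E_i)$ and $D\subseteq E_i$.
\end{proof}

\begin{proposition}\label{prop:args}
In an irredundant concurrent well-formed CAF with $m$ claims, each claim has at most $\beta(m)$ arguments.
For every $m\ge1$, this bound is attained by a two-layered CAF.
\end{proposition}
\begin{proof}
Deleting an argument $a$ removes some set from $\cfc(\CF)$.
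This set contains $\cl(a)$ and attacks all arguments with claim $\cl(a)$ except $a$.
Extend it to $M_a\in\cnaive(\CF)=\nac(\CF)$.
Then $a$ is the only argument with claim $\cl(a)$ in $E(M_a)$.
In particular, no argument is attacked by its own claim.

Now fix a claim $c$.
For each argument $a$ with claim $c$, choose a $\subseteq$-minimal set $B_a\subseteq M_a\setminus\{c\}$ that attacks all other arguments with claim $c$.
By minimality, Lemma~\ref{lem:chain} applies to $M_a$, $S=\{c\}$ and $B_a$, with $D=\{a\}$.
It yields $|B_a|$ claims outside $M_a\cup T(a)$.
Since $M_a$ and $T(a)$ are disjoint, we get
\[
1+2|B_a|+|T(a)|\le m,
\quad\text{and so}\quad
\binom{|B_a|+|T(a)|}{|B_a|}\le\binom{m-1-|B_a|}{|B_a|}\le\beta(m).
\]
For arguments $a,a'$ with claim $c$ we have $B_a\cap T(a')=\emptyset$ iff $a=a'$.
By Proposition~\ref{prop:bollobas}, there are at most $\beta(m)$ such arguments.

For $m\le3$ we have $\beta(m)=1$, which is attained by $m$ unattacked arguments with different claims.
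For $m\ge4$, choose $g,h$ with $g+h+1=m$ and $\binom gh=\beta(m)$.
As $\beta(m)\ge2$, we have $1\le h<g$.
In $\CG(X,h)$, the claim $z_h$ has $\beta(m)$ arguments.
\end{proof}

This bound also determines how much concurrent well-formed CAFs can express.

\begin{proposition}\label{prop:outcomes}
Every concurrent well-formed CAF with $m$ claims can be reduced, by deleting arguments, to a concurrent well-formed CAF with the same outcome and at most $m\beta(m)$ arguments.
For $m\ge4$, the number $N(m)$ of outcomes of concurrent well-formed CAFs with claims from a fixed $m$-element set satisfies
\[
\beta(m)\le\log_2N(m)\le m(m+1)\beta(m).
\]
In particular, $N(m)=2^{\phi^{m+o(m)}}$.
\end{proposition}
\begin{proof}
We first show that deleting a redundant argument from a concurrent well-formed CAF $\CF$ gives a concurrent CAF $\CF'$.
Otherwise, $\CF'$ has a naive extension $E'$ such that $S=\cl(E')$ is not maximal in $\cfc(\CF')=\cfc(\CF)$.
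Extend $E'$ to a naive extension $E$ of $\CF$.
As $\CF$ is concurrent, there is a claim $d\in\cl(E)\setminus S$, and $d$ attacks nothing in $E'$.
Since $S\cup\{d\}\in\cfc(\CF)=\cfc(\CF')$, some argument of $\CF'$ with claim $d$ is not attacked by $S\cup\{d\}$.
It can be added to $E'$, a contradiction.

Deleting redundant arguments one at a time and applying Proposition~\ref{prop:args} proves the first statement.
The remaining CAF is described by at most $\beta(m)$ sets $T(a)$ for each claim.
Hence $N(m)\le(2^m+1)^{m\beta(m)}\le 2^{m(m+1)\beta(m)}$.

For the lower bound, let $g+h+1=m$ and $\binom gh=\beta(m)$.
By Lemmas~\ref{lem:two} and~\ref{lem:con}, the $2^{\beta(m)}$ CAFs $\CG(X,h,\CY)$ are concurrent and have different outcomes.
\end{proof}

\section{The Number of Naive Extensions}

For two-layered CAFs, the golden ratio governs the number of extensions as well.

\begin{proposition}\label{prop:twocount}
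The largest number of naive extensions of a concurrent two-layered CAF with $m$ claims lies between $\beta(m)$ and $\phi^m$.
\end{proposition}
\begin{proof}
The lower bound is trivial for $m\le 3$ and follows from Lemma~\ref{lem:con} otherwise.

For $B\subseteq X$, let $\langle B\rangle$ consist of those $x\in X$ that attack only arguments attacked by $B$. This set is closed.
Given a closed set $Q$, choose a $\subseteq$-minimal $B=\{b_1,\dots,b_t\}\subseteq Q$ that attacks the same arguments as $Q$.
Then
$\langle\emptyset\rangle\subsetneq\langle\{b_1\}\rangle\subsetneq\langle\{b_1,b_2\}\rangle\subsetneq\dots\subsetneq\langle B\rangle=Q$,
and Lemma~\ref{lem:two} gives $t\le|Z|$.
The number of closed sets is therefore at most
\[
\sum_{t\le|Z|}\binom{|X|}{t}\le\sum_{t\le |X|}\binom{|X|}{t}\phi^{|Z|-t}=\phi^{|Z|}(1+1/\phi)^{|X|}=\phi^m.\qedhere
\]
\end{proof}

In general, a claim may both attack and be attacked, and we need a further argument.
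The idea is to describe each extension by two sets $S$ and $B$ as in Lemma~\ref{lem:chain}.
Few extensions require a large $B$, and there are few descriptions in which both sets are small.
If $S$ is large, it turns out to be one side of a rigid kind of partition, which we count first.

A partition $(U,S)$ of the nodes of a directed graph is a \emph{perfect matching cut} if the arcs leading from $U$ to $S$ form a perfect matching.

\begin{lemma}\label{lem:cut}
A directed graph with $2s$ nodes has at most $2^s$ perfect matching cuts.
\end{lemma}
\begin{proof}
It suffices to identify an unknown perfect matching cut $(U,S)$ by asking for the sides of at most $s$ nodes.
We proceed in rounds.
At the start of each round, the nodes whose side we have recorded form a union of matched pairs.

A round begins by asking for the side of an unrecorded node $v$.
Assume $v\in S$; the case $v\in U$ is symmetric, with all arcs reversed.
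Record $v$ and mark it as \emph{pending}.
As long as there is a pending node $c$, consider its unrecorded in-neighbors, say $r$ many.
Every recorded node of $U$ is matched to a recorded node that is not pending.
So exactly one of the $r$ nodes lies in $U$, namely the partner of $c$.
We find it with at most $r-1$ questions and record all $r$ nodes.
The other $r-1$ lie in $S$ and become pending, while $c$ ceases to be pending.

When no node is pending, the recorded nodes again form matched pairs.
The round has used at most one question for each node of $S$ it recorded, that is, at most one per pair.
\end{proof}

\begin{proposition}\label{prop:count}
A concurrent well-formed CAF with $m$ claims has at most $2^{0.9992m}\le1.999^m$ naive extensions.
\end{proposition}
\begin{proof}
We count the sets $M\in\nac(\CF)$. Let
\[
M^-=\bigcup_{a\in E(M)}T(a)\qquad\text{and}\qquad W(M)=C\setminus(M\cup M^-).
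\]
Then $M$, $M^-$ and $W(M)$ partition $C$.
For different $M,L\in\nac(\CF)$, the set $E(M)\cup E(L)$ is not conflict-free, so
\begin{equation}\label{eq:cross}
M\cap L^-\neq\emptyset\qquad\text{or}\qquad L\cap M^-\neq\emptyset .
\end{equation}
In particular, $M^-$ determines $M$.

For each $M$, choose a $\subseteq$-minimal set $S\subseteq M$ such that every claim in $M^-$ attacks an argument in $D=\{a\in E(M)\mid\cl(a)\in S\}$.
Next consider the arguments with claim in $S$ that are attacked by $M$ but not by $S$.
Choose a $\subseteq$-minimal set $B\subseteq M\setminus S$ that attacks all of them. Then
\begin{equation}\label{eq:D}
D=\{a\in A\mid\cl(a)\in S,\ T(a)\cap(S\cup B)=\emptyset\}.
\end{equation}
Thus $(S,B)$ determines $D$, hence $M^-$, and hence $M$.
By minimality of $B$, Lemma~\ref{lem:chain} applies.
The claims outside $M$ that attack nothing in $D$ are exactly those in $W(M)$, so $|B|\le|W(M)|$.

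Let $\delta=0.0008$. We distinguish three cases, using the estimates $H(\delta)<0.0094$, $H(0.44)<0.9896$ and $H(0.88)<0.53$.

\medskip
Case I: $|W(M)|\ge\delta m$.
We argue as in Tuza's inequality for set pairs \cite{Tuza87}.
There are $2^{|W(M)|}$ sets $Q$ with $M\subseteq Q\subseteq C\setminus M^-$.
By \eqref{eq:cross}, no $Q$ arises from two different sets $M$.
So at most $2^{(1-\delta)m}$ sets $M$ fall into this case.

\medskip
Case II: $|W(M)|<\delta m$ and $|S|\le0.44m$.
Then $|B|<\delta m$, so there are at most $2^{(H(0.44)+H(\delta))m}\le2^{0.999m}$ pairs $(S,B)$.

\medskip
Case III: $|W(M)|<\delta m$ and $s=|S|>0.44m$.
By minimality of $S$, for each $c\in S$ there is a claim $u_c\in M^-$ that attacks an argument in $D$ with claim $c$, but no argument in $D$ with another claim.
The claims $u_c$ are distinct and lie outside $M$.
Let $U=\{u_c\mid c\in S\}$ and $V=S\cup U$, so that $|V|=2s\le m$.

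Define a directed graph on $V$ with an arc $(u,c)$ whenever some argument $a$ satisfies
\[
\cl(a)=c\qquad\text{and}\qquad T(a)\cap(V\cup B)=\{u\}.
\]
This graph depends only on $V$ and $B$. We show that $(U,S)$ is a perfect matching cut.
If $a$ gives rise to an arc $(u,c)$ with $u\in U$ and $c\in S$, then $a\in D$ by \eqref{eq:D}, and so $u=u_c$.
Conversely, let $c\in S$, and let $a\in D$ have claim $c$ and be attacked by $u_c$.
Then $a$ is attacked neither by $S\cup B$ nor by another member of $U$, so $(u_c,c)$ is an arc.

By Lemma~\ref{lem:cut}, each pair $(V,B)$ leaves at most $2^s$ possibilities for $S$.
The function $x\mapsto H(2x)+x$ decreases on $[0.44,0.5]$, so $\binom m{2s}2^s\le2^{0.97m}$.
Summing over $s$ and $B$, at most $m\,2^{0.98m}$ sets $M$ fall into this case.

\medskip
Altogether, $N=|\nac(\CF)|$ satisfies $N\le(m+2)2^{0.9992m}$.
To remove the factor $m+2$, take the disjoint union of $k$ copies of $\CF$ with disjoint sets of claims.
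It is well-formed, it is concurrent by Proposition~\ref{prop:incomp}, and it has $km$ claims and $N^k$ naive extensions.
Hence $N\le(km+2)^{1/k}\,2^{0.9992m}$ for all $k$, and we let $k$ tend to infinity.
\end{proof}

\section{The Concurrence Problem for Few Claims}

The bounds of the previous section hold only for concurrent CAFs.
This suffices for an algorithm, since exceeding them proves that the input is not concurrent.

\begin{proposition}\label{prop:algo}
Concurrence can be decided in time $O^*(1.999^m)$ for well-formed CAFs with $m$ claims, and in time $O^*(\phi^m)$ for two-layered CAFs with $m$ claims.
\end{proposition}
\begin{proof}
After deleting self-attacking arguments, the naive extensions are the maximal independent sets of the underlying undirected graph.
They can be listed with polynomial delay \cite{TIAS77}.
For each listed extension $E$, we test whether $\cl(E)\cup\{d\}\in\cfc(\CF)$ for some claim $d\notin\cl(E)$.
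By well-formedness, this takes polynomial time.
If there is such a claim, we reject.
We also reject as soon as more than $1.999^m$ (respectively $\phi^m$) extensions have been listed, which is correct by Proposition~\ref{prop:count} (respectively Proposition~\ref{prop:twocount}).
If the list ends without rejection, then $\nac(\CF)\subseteq\cnaive(\CF)$, so $\CF$ is concurrent.
\end{proof}

For the lower bound, we encode groups of variables by closed sets of Construction~\ref{con}.
Grouping variables in this way is a standard technique for lower bounds under SETH \cite{LMS18,CDL16}.
As in \cite{KR21}, a single claim $d$ will be the only possible difference between two comparable claim-sets.

\begin{reduction}\label{red}
Fix $1\le h<g$ and let $\ell=\lfloor\log_2\binom gh\rfloor$.
Let $\psi$ be a $k$-CNF formula with $n\geq 1$ variables, split into $r=\lceil n/\ell\rceil$ groups of at most $\ell$ variables.
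For each $i\le r$, take a set $X_i$ of $g$ claims and give each assignment of group $i$ its own $h$-element subset of $X_i$, called its \emph{code}.
A tuple $(Y_i)_{i\in I}$ with $Y_i\subseteq X_i$ is \emph{bad} if
\begin{itemize}
\item $I=\{i\}$, $|Y_i|\le h$, and $Y_i$ is not a code; or
\item $I$ is the set of groups occurring in some clause, and the $Y_i$ are codes of assignments that together falsify this clause.
\end{itemize}
The CAF $\CF_\psi$ consists of disjoint copies $\CG(X_i,h)$, $i\le r$, with additional claims $z_{i,0},\dots,z_{i,h}$, and of the following arguments:
\begin{itemize}
\item an unattacked argument with claim $d$;
\item for each $i\le r$, an argument with claim $t_i$ attacked by $d$ only;
\item for each $i\le r$ and each $h$-element set $Y\subseteq X_i$, an argument with claim $t_i$ attacked by the claims in $X_i\setminus Y$;
\item for each bad tuple $(Y_i)_{i\in I}$, an argument with claim $v$ attacked by $d$ and by the claims in $\bigcup_{i\in I}(X_i\setminus Y_i)$.
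\end{itemize}
\end{reduction}

The CAF $\CF_\psi$ is two-layered with $X=X_1\cup\dots\cup X_r\cup\{d\}$, and it has $(g+h+2)r+2$ claims.
For fixed $g$, $h$ and $k$, it can be built in polynomial time.

Intuitively, accepting $d$ should always cost some other claim.
It costs $t_i$ if too many claims of $X_i$ are accepted, and it costs $v$ if the accepted claims fail to encode a model for any other reason.
At the encoding of a model, however, $d$ can be accepted for free.

For a claim-set $Q$, write $Q_i=Q\cap X_i$.
We say that $Q$ lies \emph{below} a tuple $(Y_i)_{i\in I}$ if $Q_i\subseteq Y_i$ for all $i\in I$.
Since all codes have size $h$, the definition of bad tuples gives:
\begin{itemize}
\item[$(*)$] The sets $Q_1,\dots,Q_r$ are the codes of a model of $\psi$ iff $|Q_i|\le h$ for all $i$ and $Q$ lies below no bad tuple.
\end{itemize}

\begin{proposition}\label{prop:seth}
Under SETH, there is no $\alpha<\phi$ such that concurrence of two-layered CAFs with $m$ claims can be decided in time $O^*(\alpha^m)$.
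\end{proposition}
\begin{proof}
We first show that $\CF_\psi$ is concurrent iff $\psi$ is unsatisfiable.

A set $Q\subseteq X$ is closed iff each $i$ satisfies $|Q_i|\le h$ or $Q_i=X_i$.
Indeed, if $|Q_i|>h$, then $Q$ attacks every argument that is attacked by $X_i$, so a closed $Q$ contains $X_i$.
Conversely, if $|Q_i|\le h$, then each claim in $X_i\setminus Q_i$ attacks the argument $a_{Q_i}$ of the $i$-th copy, which $Q$ does not attack.
And if $d\notin Q$, then $d$ attacks an argument with claim $t_1$ which $Q$ does not attack.

By Lemma~\ref{lem:two}, concurrence fails iff $Z(Q)=Z(Q')$ for some closed sets $Q\subsetneq Q'$.

\medskip
Case I: $Q_i\subsetneq Q'_i$ for some $i$.
Then $|Q_i|\le h$ and $z_{i,|Q_i|}\in Z(Q)\setminus Z(Q')$.

\medskip
Case II: $Q'=Q\cup\{d\}$.
Then $Z(Q)$ and $Z(Q')$ contain the same claims $z_{i,j}$.
Each $t_i$ lies in $Z(Q)$, and it lies in $Z(Q')$ iff $|Q_i|\le h$.
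The claim $v$ is not in $Z(Q')$, and it lies in $Z(Q)$ iff $Q$ is below a bad tuple.
By $(*)$, we have $Z(Q)=Z(Q')$ iff $Q$ encodes a model of $\psi$.

\medskip
If $Q$ is the union of the codes of a model, then $Q$ and $Q\cup\{d\}$ are closed. The equivalence follows.

Now assume an algorithm with base $\alpha$, where $1<\alpha<\phi$.
For $p\ge4$, choose $g+h+1=p$ with $\binom gh=\beta(p)$.
Then $m\le(p+1)(n/\ell+1)+2$, so we can decide satisfiability of $\psi$ in time $O^*(\alpha^{(p+1)n/\ell})$.
As $p$ grows, $\ell/(p+1)$ tends to $\log_2\phi$.
Hence $\alpha^{(p+1)/\ell}<2$ for some $p$ that does not depend on $k$, which contradicts SETH.
\end{proof}

The improvement over exhaustive search in Proposition~\ref{prop:algo} does not extend to all reasoning with naive semantics.
A claim is \emph{skeptically accepted} under $\nac$ (or $\cnaive$) if it belongs to every member of $\nac(\CF)$ (or $\cnaive(\CF)$).

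\begin{proposition}\label{prop:skept}
Under SETH, there is no $\alpha<2$ such that skeptical acceptance in well-formed CAFs with $m$ claims can be decided in time $O^*(\alpha^m)$. This holds for both $\nac$ and $\cnaive$.
\end{proposition}
\begin{proof}
Take the groups, codes and bad tuples of Reduction~\ref{red} with $g=2h$.
From $\CF_\psi$, keep only the arguments whose claim lies in some $X_i$, is some $z_{i,h}$, or is $v$.
For each $i$, add an argument with claim $v$ that is attacked by $z_{i,h}$ only.
The resulting well-formed CAF $\CF$ has $(2h+1)r+1$ claims.

First assume $v\notin M$ for some $M\in\nac(\CF)$.
As $v$ attacks nothing, $M$ attacks every argument with claim $v$.
So $M$ lies below no bad tuple and contains all claims $z_{i,h}$.
The latter implies $|M\cap X_i|\le h$ for all $i$, and $\psi$ is satisfiable by $(*)$.

Now assume that $\psi$ has a model, and let $M$ be the union of its codes and $\{z_{1,h},\dots,z_{r,h}\}$.
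Then $M\in\cfc(\CF)$.
We cannot add $v$, since $M$ attacks all its arguments.
We cannot add a claim of $X_i$ either, since then all arguments with claim $z_{i,h}$ would be attacked.
Thus $v\notin M\in\cnaive(\CF)$.

Since $\cnaive(\CF)\subseteq\nac(\CF)$, under either semantics $v$ is skeptically accepted iff $\psi$ is unsatisfiable.
As $(2h+1)/\ell$ tends to $1$ for growing $h$, we conclude as in the previous proof.
\end{proof}

\section{Conclusion}

Although well-formedness leaves the concurrence problem $\coNP$-complete, it severely limits the yes-instances.
For concurrent well-formed CAFs, we have determined the maximum number of indispensable arguments per claim exactly, and shown that the number of outcomes over $m$ claims is $2^{\phi^{m+o(m)}}$.
These CAFs also have few enough extensions to be recognized faster than by inspecting all claim-sets.

For the number of extensions and, under SETH, for the running time, we have identified the optimal base only for two-layered CAFs.
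For all well-formed CAFs, our bounds place it between $\phi$ and $1.999$.
We have not optimized the upper constant, and we leave open whether it can be lowered to $\phi$.

\end{document}
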